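# A Short Proof of Asymptotic Normality for Restricted Maximum Likelihood Estimators in Generalized Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Mo and Lyu (2026) derived the limiting distributions of the restricted maximum likelihood (REML) and maximum likelihood (ML) estimators in random-intercept generalized linear mixed models, with the number of clusters and the cluster sizes diverging at arbitrary relative rates. Their argument rests on two higher-order Laplace expansions and their derivatives. We give a short proof that uses neither. One integration by parts reduces the likelihood to a complete-data likelihood, and concavity carries the result from ML to REML. The proof needs only four moments and admits unbounded random effects. We make explicit the control of the cumulant function that the result requires. It holds for the normal, Poisson and binomial families, and an example shows that purely local control is not enough.

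## 1. Introduction

A generalized linear mixed model (GLMM) describes clustered counts, proportions or measurements by adding an unobserved cluster effect to a generalized linear model. Its likelihood is a product of integrals that can rarely be evaluated, and this is the main obstacle to large-sample theory.

When the clusters grow, the usual approach is to expand these integrals. Jiang, Wand and Bhaskaran [7] obtained the limit law of the ML estimator in this way, for cluster sizes growing more slowly than the number of clusters. Bhaskaran and Wand [2] added the dispersion parameter, and Maestrini, Bhaskaran and Wand [11] found second-order terms. For linear mixed models, where the integrals are explicit, Lyu and Welsh [10] treated both ML and REML with no rate condition.

REML has several definitions for GLMMs, reviewed in [12]. Gao, Mo and Lyu [5] took the one that integrates out the fixed effects, and derived the asymptotic normality of REML and ML with no rate condition. Theirs is the only proof we know. It expands each cluster integral to higher order, inverts a series for the conditional mode, and applies a covering argument to the score. A second Laplace expansion, over the fixed effects, is then differentiated twice along the profile path. Our aim is to reach the same conclusions without these steps.

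There are $g$ independent clusters, of sizes $m_1,\dots,m_g$. Put $n=\sum_i m_i$ and $m_L=\min_i m_i$. Cluster $i$ has a random effect $\alpha_i$ with mean zero and variance $\tau$, a between-cluster covariate $x_i\in\mathbb R^{p_b}$, and within-cluster covariates $x_{ij}\in\mathbb R^{p_w}$. The covariates are fixed, or random and independent of the random effects. Let $\mathcal F$ be the $\sigma$-field generated by the covariates and the random effects. Given $\mathcal F$, the responses $y_{ij}$ are independent with densities $f(\cdot\,;\eta_{ij},\phi)$, where

$$
f(y;\eta,\phi)=\exp\Big\{\frac{y\eta-b(\eta)}{\phi}+c(y,\phi)\Big\},\qquad \eta_{ij}=x_i^\top\beta^{(b)}+x_{ij}^\top\beta^{(w)}+\alpha_i. \tag{1}
$$

In [5], $\tau$ and $\phi$ are written $\sigma_\alpha^2$ and $\sigma_e^2$. Let $\theta=(\beta^{(b)},\tau,\beta^{(w)},\phi)$ and let $p_\tau$ be the $N(0,\tau)$ density. Whatever the law of $\alpha_i$, ML estimation uses

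$$
\ell(\theta)=\sum_{i=1}^g\log\int_{\mathbb R}\prod_{j=1}^{m_i}f\big(y_{ij};\,x_i^\top\beta^{(b)}+x_{ij}^\top\beta^{(w)}+a,\,\phi\big)\,p_\tau(a)\,da. \tag{2}
$$

This formula presupposes that (1) is defined for every real $\eta$. The family is nondegenerate, so $b$ is smooth and $b''>0$. With $\beta=(\beta^{(b)},\beta^{(w)})$ and $\sigma=(\tau,\phi)$, REML estimation uses

$$
\ell_R(\sigma)=\int e^{\ell(\beta,\sigma)}\,d\beta. \tag{3}
$$

The proof has three parts. First, a shift of the integration variable writes $\ell$ exactly as a complete-data log-likelihood plus one remainder per cluster. Second, a moment bound obtained by integration by parts shows that the gradients and Hessians of the remainders are negligible. Thus $\ell$ is locally quadratic, which settles ML. Third, $\ell$ is concave in $\beta$, so the quadratic approximation can be integrated over $\beta$, which settles REML.

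The tools are known. Comparison with the complete-data experiment is in the spirit of Le Cam and Yang [8], and the shift is an orthogonalization in the sense of Cox and Reid [4]. We differentiate the remainders by the identities of Fisher and Louis [9], and the integration by parts is the one familiar from Stein's method. Our condition on $b$ is a weak form of Bach's self-concordance [1]. The use of concavity to control an integrated likelihood follows Hjort and Pollard [6]; see also Brunel [3]. From [5] we take the statements, the weighted centering of the covariates, and the use of score unbiasedness to avoid a rate condition.

Section 2 states the results, Section 3 compares the conditions with those of [5], and Section 4 discusses the scope of the method. Appendix A contains the whole proof. Appendix B gives a counterexample, on which the proof does not depend.

## 2. Asymptotic Results

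A dot marks evaluation at the true parameter. Define

$$
e_{ij}=y_{ij}-b'(\dot\eta_{ij}),\qquad w_{ij}=b''(\dot\eta_{ij})/\dot\phi,\qquad l_{ij}(\phi)=\log f(y_{ij};\dot\eta_{ij},\phi),
$$

$$
A_i=\sum_j w_{ij}+\frac1{\dot\tau},\qquad \bar x_i=\frac1{A_i}\sum_j w_{ij}x_{ij},\qquad z_{ij}=x_{ij}-\bar x_i,
$$

and the averages

$$
\hat c_1=\frac1g\sum_i x_i,\qquad \hat C_2=\frac1g\sum_i x_ix_i^\top,
$$

$$
\hat C_3=\frac1n\sum_i\Big(\sum_j w_{ij}x_{ij}x_{ij}^\top-A_i\bar x_i\bar x_i^\top\Big),\qquad \hat c_4(\phi)=-\frac1n\sum_{i,j}l_{ij}''(\phi).
$$

If $\phi$ is known, or one kind of covariate is absent, the corresponding coordinates are deleted throughout. If $\phi$ is estimated, we take the family to be regular in $\phi$ in the usual sense:

- $c(y,\cdot)$ is twice continuously differentiable;
- given $\mathcal F$, the score $l_{ij}'(\dot\phi)$ has mean zero, is uncorrelated with $y_{ij}$, and has variance $-E\{l_{ij}''(\dot\phi)\mid\mathcal F\}$;
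- the variables $l_{ij}'(\dot\phi)^2$ and $l_{ij}''(\dot\phi)$ are uniformly integrable.

The remaining assumptions are numbered to match Condition A of [5].

**Condition A′.**

1. The model holds at $\dot\theta$, with $\dot\tau,\dot\phi>0$, and $g,m_L\to\infty$.
2. $E\nabla\ell(\dot\theta)=0$.
3. The covariates are uniformly bounded. There is a $\kappa>0$ such that
$$
|b''(\eta+u)-b''(\eta)|\le\kappa\,|b'(\eta+u)-b'(\eta)| \tag{4}
$$
for all real $u$ and all $\eta$ within distance 1 of a possible value of some $\dot\eta_{ij}$.
4. The $\alpha_i$ are independent copies of a variable $\alpha$ with $E\alpha^4<\infty$, and $Ee_{ij}^4$ is uniformly bounded.
5. In probability, $\hat c_1\to c_1$, $\hat C_2\to C_2$, $\hat C_3\to C_3$, and $\hat c_4(\phi)\to c_4(\phi)$ uniformly near $\dot\phi$. The limits are nonrandom, $C_2$ and $C_3$ are positive definite, and $c_4:=c_4(\dot\phi)>0$.

Let $K=\operatorname{diag}(gI_{p_b+1},\,nI_{p_w+1})$ and $B=\operatorname{diag}\{C_2/\dot\tau,\ 1/(2\dot\tau^2),\ C_3,\ c_4\}$, and let $\xi$ be the column vector with blocks

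$$
\frac1{\dot\tau}\sum_i x_i\alpha_i,\qquad \frac1{2\dot\tau^2}\sum_i(\alpha_i^2-\dot\tau),\qquad \frac1{\dot\phi}\sum_{i,j}z_{ij}e_{ij},\qquad \sum_{i,j}l_{ij}'(\dot\phi).
$$

A subscript $\sigma$ or $\beta$ selects the corresponding coordinates.

**Theorem 1 (REML).** *Under Condition A′, with probability tending to one the equation $\nabla\ell_R(\sigma)=0$ has a solution $\hat\sigma_R$, and*

$$
K_\sigma^{1/2}(\hat\sigma_R-\dot\sigma)=B_\sigma^{-1}K_\sigma^{-1/2}\xi_\sigma+o_p(1)\ \xrightarrow{D}\ N(0,C_R),
$$

*where*

$$
C_R=B_\sigma^{-1}\big\{\lim\operatorname{Var}(K_\sigma^{-1/2}\xi_\sigma)\big\}B_\sigma^{-1}=\operatorname{diag}(E\alpha^4-\dot\tau^2,\ 1/c_4).
$$

**Theorem 2 (ML).** *Under Condition A′, with probability tending to one the equation $\nabla\ell(\theta)=0$ has a solution $\hat\theta$, and*

$$
K^{1/2}(\hat\theta-\dot\theta)=B^{-1}K^{-1/2}\xi+o_p(1)\ \xrightarrow{D}\ N(0,C),
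$$

*where*

$$
C=\begin{pmatrix}\dot\tau C_2^{-1}&(E\alpha^3)C_2^{-1}c_1&0&0\\ (E\alpha^3)c_1^\top C_2^{-1}&E\alpha^4-\dot\tau^2&0&0\\ 0&0&C_3^{-1}&0\\ 0&0&0&1/c_4\end{pmatrix}.
$$

Three remarks complete the statements.

1. Both solutions are local maximizers. The proof also shows that if $\hat\beta_R$ maximizes $\ell(\cdot,\hat\sigma_R)$, then the full REML estimator $\hat\theta_R$ satisfies $K^{1/2}(\hat\theta_R-\hat\theta)=o_p(1)$.

2. The conclusions are those of Theorems 1 and 2 of [5], with one misprint corrected. We have $l_{ij}'(\dot\phi)=-\{y_{ij}\dot\eta_{ij}-b(\dot\eta_{ij})\}/\dot\phi^2+\partial_\phi c(y_{ij},\dot\phi)$. The minus sign appears in the score in the supplement of [5] but is missing from the theorems there. Without it, $\xi$ is not centered.

3. Condition A′2 is automatic for normal random effects, because $\nabla\ell(\dot\theta)$ is then a conditional expectation of the complete-data score. In general the proof needs only $K^{-1/2}E\nabla\ell(\dot\theta)\to0$.

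## 3. Interpreting the Conditions

Conditions A′1, A′2, A′4 and A′5 follow from Condition A of [5]. Regularity in $\phi$ is not listed there, but Lemma 1 of [5] relies on it: that lemma applies Lyapunov's theorem to the dispersion score and identifies its variance with $c_4$. This regularity is immediate for normal responses and is not needed when $\phi$ is known.

Condition A3 of [5] asks that, for $\theta$ near $\dot\theta$, the linear predictors lie in a compact set on which $b$ has three bounded derivatives. Varying $\beta$ shows that the covariates are then bounded. The condition serves to bound $b''$ above and away from zero, and to bound $b'''$. Since (2) evaluates $b$ on the whole line, it can be read in two ways.

*The bounds hold wherever the likelihood evaluates $b$.* The proof in [5] uses them in this way, at conditional modes and inside Laplace remainders. They imply $|b'''|\le\kappa b''$, which integrates to (4). On this reading, Theorems 1 and 2 contain those of [5]. They also go further, since $|b'''|\le\kappa b''$ holds for the Poisson and binomial families, where $b''$ is not bounded away from zero.

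*The bounds concern only the predictors built from the true $\alpha_i$.* The random effects are then bounded, so they cannot be normal. In this case (4) is equivalent to $\sup b''/(1+|b'|)<\infty$, which says that the variance grows at most linearly in the mean. Indeed, for $\eta$ in a compact set, (4) is automatic when $|u|\le1$, and its right side is bounded away from zero when $|u|>1$. On this reading, (4) is an additional hypothesis in both of our theorems. Some addition is unavoidable, at least for Theorem 2.

**Proposition 3.** *There is a model (1) with known dispersion that satisfies Condition A of [5] on the second reading, and for which the conclusion of Theorem 2 is false.*

We do not claim that (4) is the weakest possible addition.

## 4. Discussion

To first order, the estimators behave as if the cluster intercepts were observed. The between-cluster parameters come from a normal regression with $g$ observations. The within-cluster parameters come from a generalized linear model with $n$ observations and centered covariates. This accounts for the two rates and for the block structure of $C$.

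No rate condition appears because the remainder of cluster $i$ enters with weight $1/g+m_i/n$, and these weights sum to 2. It is therefore enough that the scaled derivatives of each remainder tend to zero, however slowly.

The argument is first order, so it does not address the bias correction by REML that is also studied in [5]. It uses the scalar random effect through the fact that a change of intercept moves all conditional means in the same direction. Random slopes would need a substitute for this step.

## Appendix A. Proofs

We prove Theorem 2 first, since its quadratic approximation also gives Theorem 1. The lemmas are proved in Section A.3. Throughout, $|\cdot|$ is the Euclidean or operator norm, and $Z=K^{-1/2}\xi$.

### A.1. Proof of Theorem 2

Put

$$
\delta=\beta^{(b)}-\dot\beta^{(b)},\qquad \gamma=\beta^{(w)}-\dot\beta^{(w)},\qquad \tilde\alpha_i=\alpha_i-x_i^\top\delta,\qquad \tilde\eta_{ij}=\dot\eta_{ij}+z_{ij}^\top\gamma.
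$$

In the $i$th integral of (2), substitute $a=\tilde\alpha_i+v$ with $v=u-\bar x_i^\top\gamma$. The linear predictor becomes $\tilde\eta_{ij}+u$, and we obtain the identity

$$
\ell=Q+\sum_iR_i,\qquad Q=\sum_i\log p_\tau(\tilde\alpha_i)+\sum_{i,j}\log f(y_{ij};\tilde\eta_{ij},\phi),\qquad R_i=\log\int e^{G_i(u)}du, \tag{5}
$$

where

$$
G_i=\frac{P_i}\phi-\frac{H_i}\tau,\qquad P_i=\sum_j\{y_{ij}u-b(\tilde\eta_{ij}+u)+b(\tilde\eta_{ij})\},\qquad H_i=\tilde\alpha_iv+\frac{v^2}2.
$$

Direct differentiation gives $\nabla Q(\dot\theta)=\xi$. Lemma 2 shows that $Q$ is locally quadratic, so it remains to show that $\sum_iR_i$ is locally constant.

Fix a compact ball $\Theta_0$ about $\dot\theta$ inside the parameter space, and a number $L>0$. Define

$$
T_i=\{\theta\in\Theta_0:(m_i+A_i)|\gamma|^2\le L\},\qquad D_i=\big(\partial_\delta,\ \partial_\tau,\ m_i^{-1/2}\partial_\gamma,\ m_i^{-1/2}\partial_\phi\big).
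$$

Lemma 4 states that

$$
\rho:=\max_i\,E\sup_{T_i}\big(|D_iR_i|^2+|D_i^2R_i|\big)\to0. \tag{6}
$$

The operator $K^{-1/2}\nabla$ is $D_i$ multiplied by a diagonal matrix of squared norm at most $1/g+m_i/n$, and these numbers sum to 2. The vectors $\nabla R_i(\dot\theta)$ are independent, and their sum $\nabla\ell(\dot\theta)-\xi$ has mean zero by A′2. Hence

$$
E\Big|K^{-1/2}\sum_i\nabla R_i(\dot\theta)\Big|^2\le2\rho,\qquad E\sum_i\sup_{T_i}\big|K^{-1/2}\nabla^2R_i\,K^{-1/2}\big|\le2\rho.
$$

Fix $M$. By (12) below, $\sum_i(m_i+A_i)=O_p(n)$. For large $L$, therefore, the set $\{|K^{1/2}(\theta-\dot\theta)|\le M\}$ eventually lies in every $T_i$ with probability as close to one as we wish. Taylor's theorem shows that $\sum_i\{R_i(\theta)-R_i(\dot\theta)\}=o_p(1)$ uniformly on this set. Together with Lemma 2, this gives

$$
\sup_{|t|\le M}\Big|\ell(\dot\theta+K^{-1/2}t)-\ell(\dot\theta)-t^\top Z+\tfrac12t^\top Bt\Big|=o_p(1). \tag{7}
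$$

Now recenter at $\theta^\circ=\dot\theta+K^{-1/2}B^{-1}Z$, and set $F(t)=\ell(\theta^\circ+K^{-1/2}t)-\ell(\theta^\circ)$. Since $Z=O_p(1)$ by Lemma 1, (7) yields

$$
\sup_{|t|\le M}\big|F(t)+\tfrac12t^\top Bt\big|=o_p(1)\quad\text{for every }M. \tag{8}
$$

Let $\hat t$ maximize $F$ on the closed unit ball. Then $F(\hat t)\ge F(0)=0$, so (8) forces $\hat t=o_p(1)$. With probability tending to one, $\hat t$ is an interior point, and $\hat\theta=\theta^\circ+K^{-1/2}\hat t$ solves the score equation. Finally, $K^{1/2}(\hat\theta-\dot\theta)=B^{-1}Z+\hat t$, and Lemma 1 gives the limit law with covariance $B^{-1}\Sigma B^{-1}=C$. ∎

### A.2. Proof of Theorem 1

Prékopa's theorem [13] states that if $h(s,a)$ is jointly log-concave, then $\int h(s,a)\,da$ is log-concave in $s$. Each integrand in (2) is log-concave in $(\beta,a)$. Hence $F(t)=F(t_\beta,t_\sigma)$ is concave in $t_\beta$. Also, $t^\top Bt=t_\beta^\top B_\beta t_\beta+t_\sigma^\top B_\sigma t_\sigma$.

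Choose $r$ so that $t_\beta^\top B_\beta t_\beta\ge4$ when $|t_\beta|=r$. By (8), with probability tending to one we have $F(0,t_\sigma)\le1$ and $F(t_\beta,t_\sigma)\le F(0,t_\sigma)-1$ whenever $|t_\beta|=r$ and $|t_\sigma|\le1$. Concavity along rays then gives

$$
F(t_\beta,t_\sigma)\le F(0,t_\sigma)-|t_\beta|/r\le1-|t_\beta|/r\qquad(|t_\beta|\ge r,\ |t_\sigma|\le1). \tag{9}
$$

Use (8) on $|t_\beta|\le M$ and (9) outside, and let $M\to\infty$. Uniformly in $|t_\sigma|\le1$,

$$
I(t_\sigma):=\int e^{F(t_\beta,t_\sigma)}dt_\beta=e^{-t_\sigma^\top B_\sigma t_\sigma/2}\int e^{-t_\beta^\top B_\beta t_\beta/2}dt_\beta+o_p(1).
$$

On the event (9), $I$ is finite and continuous on the closed unit ball. Its maximizer $\hat t_\sigma$ on that ball is $o_p(1)$ by the last display. Moreover, $I(t_\sigma)$ is proportional to $\ell_R(\sigma^\circ+K_\sigma^{-1/2}t_\sigma)$. Thus $\hat\sigma_R=\sigma^\circ+K_\sigma^{-1/2}\hat t_\sigma$ is a local maximizer of $\ell_R$ with probability tending to one, and

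$$
K_\sigma^{1/2}(\hat\sigma_R-\dot\sigma)=B_\sigma^{-1}Z_\sigma+o_p(1).
$$

Apart from the differentiable factor $\tau^{-g/2}\exp\sum_{i,j}c(y_{ij},\phi)$, the function $\ell_R$ is a Laplace transform in $(1/\tau,1/\phi)$. A Laplace transform is smooth on the interior of the set where it is finite, so $\nabla\ell_R(\hat\sigma_R)=0$. Lemma 1 gives the limit law and $C_R$.

For Remark 1, (9) places every maximizer of $F(\cdot,\hat t_\sigma)$ in $|t_\beta|\le r$, where (8) forces it to be $o_p(1)$. ∎

### A.3. Lemmas for the Likelihood

Condition A′ is in force. We write $\lesssim$ for inequality up to a nonrandom constant that may depend on $L$, but not on $i$, $\theta$, $u$ or the sample sizes.

Suppose that $\Delta$ is increasing, $\Delta(0)=0$, and $|\Delta'(u)-\Delta'(0)|\le\kappa|\Delta(u)|$ for all $u$. Integrating from $0$ to $u$ and using monotonicity gives

$$
|\Delta(u)-u\Delta'(0)|\le\kappa|u|\,|\Delta(u)|. \tag{10}
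$$

By (4), this applies to $\Delta(u)=b'(\eta+u)-b'(\eta)$ for $\eta$ as in A′3. When $\kappa|u|\le1/2$ it gives $|\Delta(u)|\le2|u|b''(\eta)$, and hence

$$
|b'(\eta+u)-b'(\eta)|+|b''(\eta+u)-b''(\eta)|\lesssim|u|\,b''(\eta)\qquad(\kappa|u|\le1/2). \tag{11}
$$

Since $\dot\phi^2w_{ij}=E(e_{ij}^2\mid\mathcal F)$, Condition A′4 and Jensen's inequality give

$$
EA_i^2\lesssim m_i^2. \tag{12}
$$

**Lemma 1.** *We have $Z\xrightarrow{D}N(0,\Sigma)$ and $\operatorname{Var}Z_\sigma\to\Sigma_\sigma$, where $\Sigma=\operatorname{diag}(\Sigma_0,C_3,c_4)$ and*

$$
\Sigma_0=\begin{pmatrix}C_2/\dot\tau&c_1E\alpha^3/(2\dot\tau^3)\\ c_1^\top E\alpha^3/(2\dot\tau^3)&(E\alpha^4-\dot\tau^2)/(4\dot\tau^4)\end{pmatrix}.
$$

*Proof.* Given the covariates, the first two blocks of $\xi$ form a sum of $g$ independent centered vectors with squared norms $\lesssim1+\alpha_i^4$. Lindeberg's theorem and A′5 give the limit $N(0,\Sigma_0)$ for this part of $Z$.

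Given $\mathcal F$, the last two blocks form a sum of the $n$ independent centered vectors $(z_{ij}e_{ij}/\dot\phi,\ l_{ij}'(\dot\phi))$. Their squared norms are uniformly integrable, so the conditional Lindeberg sums tend to zero in mean. Their average conditional covariance is block diagonal, and its blocks satisfy, in probability,

$$
\frac1n\sum_{i,j}w_{ij}z_{ij}z_{ij}^\top=\hat C_3-\frac1{n\dot\tau}\sum_i\bar x_i\bar x_i^\top\to C_3,\qquad E\{\hat c_4(\dot\phi)\mid\mathcal F\}\to c_4. \tag{13}
$$

The first limit holds because the $\bar x_i$ are bounded and $g/n\le1/m_L$. The second holds because uniform integrability gives $\hat c_4(\dot\phi)\to c_4$ in $L^1$.

The conditional characteristic function of the second part of $Z$ therefore converges in probability to that of $N\{0,\operatorname{diag}(C_3,c_4)\}$. The first part is $\mathcal F$-measurable, so joint convergence follows. Lastly, $\operatorname{Var}Z_\sigma=\operatorname{diag}\{(E\alpha^4-\dot\tau^2)/(4\dot\tau^4),\ E\hat c_4(\dot\phi)\}\to\Sigma_\sigma$. ∎

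**Lemma 2.** *The expansion (7) holds with $Q$ in place of $\ell$.*

*Proof.* Write

$$
Q=\sum_i\log p_\tau(\tilde\alpha_i)+\sum_{i,j}l_{ij}(\phi)+\frac{U(\gamma)}\phi,\qquad U(\gamma)=\sum_{i,j}\{y_{ij}z_{ij}^\top\gamma-b(\tilde\eta_{ij})+b(\dot\eta_{ij})\}.
$$

All limits below are in probability, uniformly on $|K^{1/2}(\theta-\dot\theta)|\le M$. The negative Hessian of the first sum in $(\delta,\tau)$, divided by $g$, has blocks

$$
\frac{\hat C_2}\tau\to\frac{C_2}{\dot\tau},\qquad \frac1{g\tau^2}\sum_ix_i\tilde\alpha_i\to0,\qquad \frac1{g\tau^3}\sum_i\tilde\alpha_i^2-\frac1{2\tau^2}\to\frac1{2\dot\tau^2}.
$$

The negative second derivative of the second sum, divided by $n$, is $\hat c_4(\phi)$. It tends to $c_4$ because $c_4(\cdot)$, a uniform limit of continuous functions, is continuous.

By (11) and (13), $-\nabla^2U/n\to\dot\phi C_3$. Also $U(0)=0$, $\nabla U(0)=\sum z_{ij}e_{ij}=O_p(n^{1/2})$ and $\phi\to\dot\phi$. Hence

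$$
U(\gamma)/\phi=\gamma^\top\sum_{i,j}z_{ij}e_{ij}/\dot\phi-\tfrac n2\gamma^\top C_3\gamma+o_p(1).
$$

Adding the Taylor expansions of the first two sums proves the lemma. ∎

The last two lemmas concern one cluster, whose index we drop. Let $\theta\in T$, and take $m_L$ so large that $|z_j^\top\gamma|\le\min\{1,1/(2\kappa)\}$ on $T$. Write $\langle\cdot\rangle$ for the mean over $u$ under the density proportional to $e^{G(u)}$. For $X\ge0$, put $\bar EX=E\sup_T\langle X\rangle$. Define

$$
S=\sum_je_j,\qquad Y=|S|+A^{1/2}+|\alpha|,\qquad \Delta_j(u)=b'(\tilde\eta_j+u)-b'(\tilde\eta_j),
$$

$$
W(u)=G'(0)-G'(u)=\frac1\phi\sum_j\Delta_j(u)+\frac u\tau,
$$

where primes on $G$ and $W$ denote derivatives in $u$. Note that $Y\gtrsim1$, since $A\ge1/\dot\tau$.

The centering gives $\sum_jw_jz_j=\bar x/\dot\tau$, and $A|\gamma|\lesssim A^{1/2}$ on $T$. So (11), applied at $\dot\eta_j$, gives

$$
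\Big|\sum_j\{y_j-b'(\tilde\eta_j)\}\Big|+\Big|\sum_jz_jb''(\tilde\eta_j)\Big|+|G'(0)|\lesssim Y,\qquad A\lesssim W'(0)\lesssim A. \tag{14}
$$

Every term of $W(u)$ has the sign of $u$. Together with (4), this gives

$$
|u|+\sum_j|\Delta_j(u)|\lesssim|W(u)|,\qquad |W'(u)-W'(0)|\le\kappa|W(u)|. \tag{15}
$$

By (4) and Gronwall's inequality, $b$, $b'$ and $b''$ grow at most exponentially. Since $G''\le-1/\tau$, the function $e^G$ has Gaussian decay, locally uniformly in $\theta$. This justifies the integration by parts and the differentiation under the integral below.

**Lemma 3.** *Uniformly in the cluster, $EY^4+\bar EW^4\lesssim m^2$ and $\bar Eu^4\to0$.*

*Proof.* Let $k\in\{4,12\}$. The derivative of $W^{k-1}e^G$ integrates to zero, so

$$
\langle W^k\rangle=G'(0)\langle W^{k-1}\rangle+(k-1)\langle W^{k-2}W'\rangle\lesssim Y\langle W^k\rangle^{1-1/k}+Y^2\langle W^k\rangle^{1-2/k},
$$

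by (14), (15) and Hölder's inequality. It follows that

$$
\sup_T\langle W^k\rangle\lesssim Y^k. \tag{16}
$$

For $|s|$ below a fixed constant, (1) and (11) give

$$
\log E(e^{sS}\mid\mathcal F)=\frac1{\dot\phi}\sum_j\{b(\dot\eta_j+s\dot\phi)-b(\dot\eta_j)-s\dot\phi\,b'(\dot\eta_j)\}\lesssim s^2A.
$$

Taking $s$ to be a small fixed multiple of $\pm A^{-1/2}$ shows that $E(S^k\mid\mathcal F)\lesssim A^{k/2}$. Hence

$$
E(Y^k\mid\mathcal F)\lesssim(A+\alpha^2)^{k/2}. \tag{17}
$$

The first claim follows from (12), (16) and (17).

By (15), inequality (10) applies to $W$, so $W'(0)|u|\le|W|+\kappa|u||W|$. If $\kappa|W|\le W'(0)/2$, this gives $|u|\lesssim|W|/A$. Otherwise $|W|\gtrsim A$, and $|u|\lesssim|W|\lesssim|W|^3/A^2$. In both cases,

$$
|u|\lesssim\min\big\{|W|,\ |W|/A+|W|^3/A^2\big\}.
$$

Use the first bound when $\alpha^2>A$ and the second when $\alpha^2\le A$. Then (16) and (17) give

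$$
\bar Eu^4\lesssim E\big(\alpha^4\mathbf 1\{\alpha^2>A\}+A^{-2}\big).
$$

The covariates are bounded, so $A\ge1/\dot\tau+m_L\,\underline w(\alpha)$, where $\underline w(\alpha)>0$ is the minimum of $b''/\dot\phi$ over an interval of fixed length centered at $\alpha$. Dominated convergence now gives the second claim, uniformly in the cluster. ∎

**Lemma 4.** *The convergence (6) holds for every fixed $L$.*

*Proof.* Put $\varepsilon=|u|+m^{-1/2}$ and $\Lambda=1+|\alpha|+|u|+m^{-1/2}(Y+|W|)$. By Lemma 3, $\bar E\varepsilon^4\to0$ and $\bar E\Lambda^4\lesssim1$, uniformly in the cluster. We claim that, with $u$ held fixed,

$$
|DG|+|D^2G|\lesssim\varepsilon\Lambda\quad\text{on }T. \tag{18}
$$

First consider $H=\tilde\alpha v+v^2/2$. On $T$ we have $|v|\lesssim\varepsilon$ and $|\tilde\alpha|+|v|\lesssim\Lambda$. Its first derivatives are $\partial_\delta H=-xv$ and $\partial_\gamma H=-\bar x(\tilde\alpha+v)$. Its only nonzero second derivatives are $\partial_\delta\partial_\gamma H=x\bar x^\top$ and $\partial_\gamma^2H=\bar x\bar x^\top$, which are bounded. Each $\partial_\gamma$ in $D$ carries a factor $m^{-1/2}\le\varepsilon$. Thus $H$, $DH$ and $D^2H$ are all $\lesssim\varepsilon\Lambda$, and $H/\tau$ satisfies (18).

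Next, (10), (14), (15) and (4) give

$$
\begin{aligned}
|P|&=\Big|u\sum_j\{y_j-b'(\tilde\eta_j)\}-\int_0^u\sum_j\Delta_j(s)\,ds\Big|\lesssim|u|(Y+|W|)\le m^{1/2}\varepsilon\Lambda,\\
|\partial_\gamma P|&=\Big|\sum_jz_j\Delta_j(u)\Big|\lesssim|u|\,\Big|\sum_jz_jb''(\tilde\eta_j)\Big|+|u||W|\lesssim m^{1/2}\varepsilon\Lambda,\\
|\partial_\gamma^2P|&\lesssim\sum_j|b''(\tilde\eta_j+u)-b''(\tilde\eta_j)|\lesssim|W|\le m\,\varepsilon\Lambda.
\end{aligned}
$$

The function $P/\phi$ depends on $\theta$ only through $(\gamma,\phi)$, so each application of $D$ to it carries a factor $m^{-1/2}$. Hence $P/\phi$ also satisfies (18), which proves the claim.

Differentiating $R=\log\int e^G$ gives

$$
DR=\langle DG\rangle,\qquad D^2R=\langle D^2G\rangle+\langle DG\,DG^\top\rangle-\langle DG\rangle\langle DG\rangle^\top.
$$

By (18) and the Cauchy–Schwarz inequality,

$$
E\sup_T\big(|DR|^2+|D^2R|\big)\lesssim\bar E(\varepsilon^2\Lambda^2)+\bar E(\varepsilon\Lambda)\le(\bar E\varepsilon^4\,\bar E\Lambda^4)^{1/2}+(\bar E\varepsilon^4\,\bar E\Lambda^4)^{1/4}\to0,
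$$

uniformly in the cluster. ∎

## Appendix B. Proof of Proposition 3

*The family.* Let $\phi=1$ be known, and let

$$
b(\eta)=\eta^2/2+\sum_{k\ge1}e^{-kt_k}\cosh(t_k\eta),\qquad t_k=e^{kM_k},\qquad M_k=k^2+2+\sum_{l<k}e^{kt_l}.
$$

This function is finite on $\mathbb R$, and $b-b(0)$ is the cumulant function of a normal variable plus an independent compound Poisson variable. On $[k-1/t_k,k]$ we have $b\le M_k$ and $b''\ge t_k^2/(2e)$. Hence

$$
\int b''e^{-sb}=\infty\quad\text{for every }s>0. \tag{19}
$$

On the other hand, $\int|b'|e^{-b}<\infty$, which permits one differentiation of (2) under the integral in the design below.

Let $\alpha=\pm1$ with equal probabilities. Take $m_i=m$ even, $x_{ij}=(-1)^j$, $\dot\beta^{(w)}=0$ and $\dot\beta^{(b)}=1$. The scalars $x_i$ are drawn independently from a law $\mu_m$ chosen next.

*The score can be made unbiased.* Here $\langle\cdot\rangle$ is the mean over $a$ under the normalized integrand of (2). At $\dot\theta$, a cluster with $x_i=x$ has $\beta^{(w)}$-score $\sum_j(-1)^jy_j$, which is centered. Its score for $(\beta^{(b)},\tau)$ is $(x\langle a\rangle,\ \frac12\langle a^2-1\rangle)$. Let $\lambda_m(x)$ be $m$ times the mean of this vector.

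Put $q=1/b''$ and $q_x=q(x+\cdot)$, and let $\hat a$ solve $b'(x+\hat a)=\bar y$, the mean response of the cluster. Let $h(a)$ be $a$ or $a^2$. Uniformly for $\bar y$ in a compact set, Laplace's method [14] gives

$$
\langle h\rangle=h(\hat a)+m^{-1}\big\{\tfrac12(q_xh')'(\hat a)-\hat a\,(q_xh')(\hat a)\big\}+O(m^{-2}).
$$

The event $|\bar y-b'(x+\alpha)|>1$ has exponentially small probability. Its contribution to the mean is $o(1/m)$, because integration by parts gives $\langle(a-\alpha)^2\rangle\lesssim1+m^2|\bar y-b'(x+\alpha)|^2$. On the complementary event, Taylor expansion in $\bar y$ shows that $h(\hat a)$ contributes $h(\alpha)+(q_xh')'(\alpha)/(2m)+o(1/m)$ to the conditional mean given $\alpha$. Therefore

$$
\lambda_m(x)\to\lambda(x)=\Big(xE\{q'(x+\alpha)-\alpha q(x+\alpha)\},\ \ E\{\alpha q'(x+\alpha)\}\Big).
$$

The function $q$ is even, decreasing on $(0,\infty)$ and exponentially decaying, and both components of $\lambda$ integrate to zero over $\mathbb R$. They are also linearly independent. Indeed, $\lambda(0)=(0,q'(1))\ne0$, and the first component divided by $x$ has the nonzero Fourier transform $i(\omega\cos\omega-\sin\omega)\hat q(\omega)$.

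Every nontrivial combination of the components thus takes both signs. So $0$ is interior to the convex hull of $\lambda(X)$ for some finite set $X$. For large $m$, there is then a law $\mu_m$ on $X$ with $\int\lambda_m\,d\mu_m=0$, which is Condition A2.

Pass to a subsequence along which $\mu_m$ converges. The limit is not the point mass at $0$, since $\lambda(0)\ne0$, so $C_2>0$. The other parts of Condition A hold because $(x_i,\alpha_i)$ takes finitely many values, with converging frequencies, and the within-cluster design is balanced.

*The limit law fails.* For $\gamma=\beta^{(w)}\ne0$, and with $\eta=x_i\beta^{(b)}+a$,

$$
\partial_\gamma\ell=\sum_{i,j}(-1)^jy_{ij}-\gamma\sum_iJ_i(\theta),\qquad J_i(\theta)=m\Big\langle\frac{b'(\eta+\gamma)-b'(\eta-\gamma)}{2\gamma}\Big\rangle\ge0.
$$

Fix $m$. By Fatou's lemma, (19) and $b(\eta)\ge\eta^2/2$, we have $J_i(\theta)\to\infty$ as $\theta\to\dot\theta$, whatever the data. By monotone convergence, there is an $r_m\in(0,1)$ such that the infimum of $J_i$ over $\{|\theta-\dot\theta|\le r_m,\ \gamma\ne0\}$ has mean greater than $m^2$. By the law of large numbers, we can choose $g\ge m/r_m^2$ so large that $\sum_iJ_i\ge gm^2=mn$ throughout this set, with probability at least $1-1/m$.

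Now let $m\to\infty$. Any root with $K^{1/2}(\hat\theta-\dot\theta)=O_p(1)$ lies within $r_m$ of $\dot\theta$ with probability tending to one. It then satisfies

$$
n^{1/2}|\hat\gamma|\le\frac1{m\,n^{1/2}}\Big|\sum_{i,j}(-1)^jy_{ij}\Big|=O_p(1/m).
$$

This contradicts the limit $N(0,C_3^{-1})$. ∎
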